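\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{{\bf E}\,}
\newcommand{\Prb}{{\bf Pr}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\EL}{{\rm E}_{-}}
\newcommand{\Imag}{\operatorname{Im}}

\title{A short proof, and a correction, of an explicit\\ lattice Edgeworth bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buhler, Gamst, Graham and Hales stated an eight-term bound for the error, at
the mean, in the one-term Edgeworth expansion of an IID sum of bounded lattice
random variables. We obtain a three-term bound by integrating a single
pointwise inequality. It implies their bound when the kurtosis $\nu_4$ is at
most $5/2$, and for any kurtosis once the number of summands passes an explicit
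threshold. In all other cases it implies their bound with one decay rate
divided by $\nu_4-3/2$. A counterexample shows that the original statement is
false in general, and that a loss of this order is necessary.
\end{abstract}

A \emph{die} is a nonconstant random variable with finitely many values, all of
them integers. Let $X$ be a die from which the mean has been subtracted, and
write $X[n]$ for the sum of $n$ independent copies of $X$. Put
\[
\mu_k=\E X^k,\qquad \sigma=\sqrt{\mu_2},\qquad \nu_k=\mu_k/\sigma^k .
\]
The \emph{span} $b$ is the greatest common divisor of the differences between
values of $X$. All values then lie in a progression $a+b\Z$, and the real
number $a$ is called a \emph{shift}. The \emph{tilt}
\[
T_n=\Prb(X[n]>0)-\Prb(X[n]<0)
\]
records which side of its mean the sum prefers. Its leading behavior is as
follows, where residues modulo $b$ are taken in $[0,b)$.

\begin{theorem}\label{thm:intro}
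For a fixed $X$ as above,
\[
T_n=\frac{L(na)}{\sqrt{2\pi n}}+O(1/n),\qquad
L(c)=\frac{(-c)\bmod b-c\bmod b}{\sigma}-\frac{\nu_3}{3}.
\]
\end{theorem}

To decide the sign of $T_n$ for a particular $n$, one needs numbers in place of
the $O(1/n)$. Providing them is the purpose of the Main Theorem of Buhler,
Gamst, Graham and Hales \cite[Theorem~17]{BGGH}. After rescaling to span~$1$,
that theorem bounds the error in the corresponding approximation to
$\Prb(X[n]<0)$ by
\begin{equation}\label{eq:three}
\frac{q_2}{n}+\frac{e^{-nr/2}}{2nr}+\frac{q_5}{\sqrt{2\pi}\,n^{3/2}}
\end{equation}
plus five nonnegative terms involving a cutoff $s$. The explicit constants
$q_2,q_5,r$ are recalled below. The proof in \cite{BGGH} starts from a contour
integral and passes through five successive approximations to it, with a cutoff
that shrinks as $n$ grows.

Here we show that (\ref{eq:three}) \emph{alone} bounds the error, for every $X$
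and every $n$, provided that $r$ is replaced by
\[
\rho=\frac{r}{\max(1,\ \nu_4-3/2)} .
\]
If $\nu_4\le5/2$, as it is in every example of \cite{BGGH}, then $\rho=r$ and
the result is stronger than the original theorem. For arbitrary $X$ the
original inequality follows once $n\ge(2/\rho)\log(1000/\rho)$. We do not prove
it unchanged for all $X$ and $n$, because \emph{in that generality it is false}.
Proposition~\ref{prop:counter} gives a counterexample, and shows that the rate
must lose a factor of order $\nu_4$.

The proof is short because the error is a single integral over $(0,\infty)$
whose integrand has a majorant with an elementary integral. The cutoff $s$, the
chain of truncated integrals, and the incomplete gamma estimates all disappear.

Lattice Edgeworth expansions go back to Esseen \cite{Esseen}, and the Fourier
method used here is the classical one; see \cite[Chapter~XVI]{Feller}. Fang and
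Liu \cite{FL} obtain an $O(1/n)$ error by Stein's method, with an unspecified
constant. The bounds of \cite{DGG} are explicit, but concern the expansion
without a lattice correction. From \cite{BGGH} we take the notation, the notion
of a certificate, and some elementary estimates. These are credited where they
occur and are proved again here.

Section~1 collects the facts needed about characteristic functions, and
Section~2 proves the bound. Section~3 compares it with the original statement,
applies it to the tilt, and presents the counterexample.

\section{Preliminaries}

Dividing by $b$ does not affect the sign of $X[n]$. Until further notice, then,
$X$ has finitely many values, mean $0$, span $1$ and shift $a$. Fix a positive
integer $n$, let $\{\cdot\}$ denote the fractional part, and set
\[
\beta=\frac{1/2-\{na\}}{\sigma},\qquad g(t)=\E e^{itX/\sigma}.
\]

\subsection{The characteristic function}

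Define
\[
K(t)=\frac{t/(2\sigma)}{\sin(t/(2\sigma))}\quad(0<t\le\pi\sigma),
\qquad K(t)=0\quad(t>\pi\sigma),
\]
so that $0\le K\le\pi/2$. The following inversion formula is equivalent to the
one in \cite[Theorem~2]{BGGH}, whose authors mention that Fourier series would
also give it.

\begin{lemma}\label{lem:inv}
\[
\Prb(X[n]<0)=\frac12-\frac1\pi\int_0^\infty
K(t)\,\Imag\bigl(e^{i\beta t}g(t)^n\bigr)\,\frac{dt}{t}.
\]
\end{lemma}

\begin{proof}
For an integer $k\ge0$, the Dirichlet kernel satisfies
\[
\frac1\pi\int_0^\pi\frac{\sin((k+1/2)\theta)}{2\sin(\theta/2)}\,d\theta
=\frac1\pi\int_0^\pi\Bigl(\frac12+\sum_{j=1}^k\cos j\theta\Bigr)d\theta=\frac12 .
\]
The variable $S=X[n]+1/2-\{na\}$ lies in $1/2+\Z$, and is negative exactly when
$X[n]$ is. Since the sine is odd,
\[
\frac1\pi\int_0^\pi\frac{\E\sin(S\theta)}{2\sin(\theta/2)}\,d\theta
=\frac12-\Prb(X[n]<0).
\]
Now substitute $\theta=t/\sigma$.
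\end{proof}

\subsection{Span}

Because the differences of values have greatest common divisor $1$, there are
integers $c_x$, indexed by the values of $X$, with $\sum c_x=0$ and
$\sum c_xx=1$. Fix such a \emph{certificate}, and put
\begin{equation}\label{eq:r}
C=\sum_x|c_x|,\qquad m=\min_{c_x\ne0}\Prb(X=x),\qquad
r=\frac{16m}{(\pi C\sigma)^2}.
\end{equation}
The next estimate comes from \cite[Theorem~7]{BGGH}; an earlier one of the same
kind is due to Benedicks \cite{Benedicks}. We keep the device of isolating two
values, and find them with the triangle inequality.

\begin{lemma}\label{lem:far}
If $0\le t\le\pi\sigma$ then $|g(t)|\le e^{-rt^2/2}$. Also, $r<5/6$.
\end{lemma}

\begin{proof}
Let $\theta=t/\sigma\in[0,\pi]$, and let $\|\cdot\|$ be the distance to
$2\pi\Z$. The certificate writes $1$ as a sum of $C/2$ differences $x-y$ of
distinct values, each value having probability at least $m$. As
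$\|\theta\|=\theta$, one of these has $\|\theta(x-y)\|\ge2\theta/C$. For that
pair,
\[
|g(t)|\le1-2m+m\,|e^{i\theta x}+e^{i\theta y}|
\le1-2m+2m\cos\frac{\theta}{C}=1-4m\sin^2\frac{\theta}{2C}.
\]
Concavity of the sine on $[0,\pi/4]$ gives
$\sin(\theta/(2C))\ge\sqrt2\,\theta/(\pi C)$, so
$|g(t)|\le1-rt^2/2\le e^{-rt^2/2}$. Finally, $C\ge2$ and
$\sigma^2\ge m(x^2+y^2)\ge m/2$, whence $r\le8/\pi^2<5/6$.
\end{proof}

\subsection{Bounds near the origin}

Set
\begin{equation}\label{eq:tau}
q_1=\frac15+\frac{\nu_4}{24},\qquad
\tau=\frac1{\sqrt{\max(1,\ \nu_4-3/2)}},\qquad \gamma=\frac9{10}.
\end{equation}
We use the standard symmetrization $Y=(X-X')/\sigma$, where $X'$ is an
independent copy of $X$. Writing $\kappa=\nu_4+3$, we have
\[
\E Y^2=2,\qquad \E Y^4=2\kappa,\qquad \E\cos tY=|g(t)|^2 .
\]
Since $\sigma Y$ is an integer, $\E(\sigma Y)^2\le\E(\sigma Y)^4$, which says
that $\sigma^{-2}\le\kappa$. Together with the definitions this gives
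\begin{equation}\label{eq:kappa}
\max(\sigma^{-2},\tau^{-2})\le\kappa\le24q_1 .
\end{equation}
(The bound on $\sigma^{-2}$ is a fourth-moment relative of von Mises'
inequality between span and moments.)

\begin{lemma}\label{lem:near}
If $0<t\le\tau$, then
\begin{enumerate}
\item[(a)] $0\le K(t)-1\le t^2/(18\sigma^2)$;
\item[(b)] $|g(t)|\le e^{-\gamma t^2/2}$;
\item[(c)] $g(t)=\exp(-t^2/2-i\nu_3t^3/6+R)$, where $|R|\le q_1t^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=t^2$. The definition of $\tau$ gives $v\le1$ and
$\kappa v\le1+9v/2<6$.

(a) By (\ref{eq:kappa}), $\theta=t/\sigma$ has $\theta^2<6<\pi^2$. The
inequality $\sin y\ge y-y^3/6$ for $y\ge0$ then yields
$0\le K(t)-1\le\theta^2/(24-\theta^2)\le\theta^2/18$.

(b) Cauchy--Schwarz and the same inequality for the sine give
\[
1-|g(t)|^2=\E Y^2\cdot\E\sin^2\frac{tY}2
\ge\Bigl(\E\Bigl[Y\sin\frac{tY}2\Bigr]\Bigr)^2
\ge v\Bigl(1-\frac{\kappa v}{24}\Bigr)^2
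\ge v\Bigl(\frac{46-9v}{48}\Bigr)^2 .
\]
This is at least $1-e^{-\gamma v}$ provided that
\[
\Bigl(\frac{46-9v}{48}\Bigr)^2\ge\int_0^\gamma e^{-vy}\,dy .
\]
On $[0,1]$ the left side is log-concave in $v$, and the right side is
log-convex by H\"older's inequality. So only the endpoints need checking. There
the inequality reads $0.918\ldots\ge0.9$ and $0.5941\ldots\ge0.5934\ldots$.

(c) This is the estimate of \cite[Theorem~11]{BGGH}. Let $w=g(t)-1$. Taylor's
theorem gives $|w|\le t^2/2\le1/2$ and
$|w+t^2/2+i\nu_3t^3/6|\le\nu_4t^4/24$. It remains to add
\[
|\log(1+w)-w|\le t^4\sum_{k\ge2}\frac1{k2^k}
=\Bigl(\log2-\frac12\Bigr)t^4<\frac{t^4}5 . \qedhere
\]
\end{proof}

\section{Main Theorem}

The quantity to be bounded is the error $\EL$ defined by
\begin{equation}\label{eq:defE}
\Prb(X[n]<0)=\frac12-\frac{\beta-\nu_3/6}{\sqrt{2\pi n}}+\EL .
\end{equation}
We write it as an integral, bound the integrand, and then state the theorem
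that results.

\subsection{Proof outline}

For $t>0$ put
\[
z=\frac{nt^2}2,\qquad u=\beta t-\frac{n\nu_3t^3}6,\qquad
\Delta(t)=K(t)\,\Imag\bigl(e^{i\beta t}g(t)^n\bigr)-e^{-z}\sin u .
\]
The Gaussian moments
\begin{equation}\label{eq:gauss}
\frac1\pi\int_0^\infty t^{2k}e^{-z}\,dt
=\frac{1\cdot3\cdots(2k-1)}{n^k\sqrt{2\pi n}}\qquad(k\ge0)
\end{equation}
show that $\frac1\pi\int_0^\infty ue^{-z}\,dt/t=(\beta-\nu_3/6)/\sqrt{2\pi n}$.
Hence Lemma~\ref{lem:inv} becomes
\begin{equation}\label{eq:exact}
\EL=-\frac1\pi\int_0^\infty\bigl(\Delta(t)+(\sin u-u)e^{-z}\bigr)\,\frac{dt}t .
\end{equation}
Since $|\sin u-u|\le|u|^3/6$, all that is missing is a majorant for $\Delta$.

\subsection{Bounding the integrand}

Define
\[
A(t)=\frac{nq_1t^4}2\bigl(e^{-z}+e^{-\gamma z}\bigr)
+\frac{t^2}{18\sigma^2}\,e^{-\gamma z},
\qquad
B(t)=\frac\pi2\Bigl(1+\frac1{rz}\Bigr)e^{-rz}\,{\bf 1}_{t>\tau}.
\]
The term $1/(rz)$ in $B$ serves two purposes. It gives $B(t)/t$ an elementary
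antiderivative, and it helps to absorb the tail of the Gaussian.

\begin{prop}\label{prop:point}
For every $t>0$, \ $|\Delta(t)|\le A(t)+B(t)$.
\end{prop}

\begin{proof}
For complex $\zeta$ and $\omega$, convexity of the real exponential gives
\[
|e^\zeta-e^\omega|\le|\zeta-\omega|\int_0^1|e^{y\zeta+(1-y)\omega}|\,dy
\le|\zeta-\omega|\,\frac{|e^\zeta|+|e^\omega|}2 .
\]
Suppose that $t\le\tau$. By Lemma~\ref{lem:near},
$e^{i\beta t}g(t)^n=e^{iu-z+nR}$ has modulus at most $e^{-\gamma z}$, and
\[
|\Delta(t)|\le|e^{iu-z+nR}-e^{iu-z}|+(K(t)-1)\,|g(t)|^n\le A(t).
\]

Suppose that $t>\tau$. Lemma~\ref{lem:far} gives
$|\Delta(t)|\le\frac\pi2e^{-rz}+e^{-z}$, so it is enough to show that
$A(t)+\pi e^{-rz}/(2rz)\ge e^{-z}$. By (\ref{eq:kappa}) we have
$e^zA(t)\ge2q_1t^2z\ge z/12$. Using $r<5/6$ and then the
arithmetic--geometric mean inequality,
\[
e^zA(t)+\frac{\pi e^{(1-r)z}}{2rz}
\ge\frac z{12}+\frac{3\pi}{5z}\Bigl(1+\frac z6\Bigr)
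\ge\sqrt{\frac\pi5}+\frac\pi{10}>1 . \qedhere
\]
\end{proof}

\subsection{Finishing the proof}

Besides $r$ and $q_1$, given in (\ref{eq:r}) and (\ref{eq:tau}), the constants
of \cite{BGGH} are
\begin{gather*}
p_0=e-1,\qquad p_1=\frac{3(\pi-3)}{\pi^3}=0.01369\ldots,\qquad
q_2=\frac{p_0q_1}2+\frac{p_1}{\sigma^2},\\
q_3=|\beta|,\qquad q_4=\frac{|\nu_3|}6,\qquad
q_5=\frac{q_3^3+9q_3^2q_4+45q_3q_4^2+105q_4^3}6 .
\end{gather*}

\begin{theorem}\label{thm:main}
Let $X$ be a lattice random variable with finitely many values, mean $0$ and
span $1$, and let $\rho=r/\max(1,\nu_4-3/2)$. For every positive integer $n$,
the error in (\ref{eq:defE}) satisfies
\[
|\EL|\le\frac{q_2}n+\frac{e^{-n\rho/2}}{2n\rho}
+\frac{q_5}{\sqrt{2\pi}\,n^{3/2}} .
\]
This remains true with $q_2-0.003\,q_1$ in place of $q_2$.
\end{theorem}

\begin{proof}
By (\ref{eq:exact}) and Proposition~\ref{prop:point},
\[
|\EL|\le\frac1\pi\int_0^\infty
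\Bigl(A(t)+B(t)+\frac{|u|^3}6e^{-z}\Bigr)\frac{dt}t .
\]
The three summands give the three terms of the theorem. First, from
$\int_0^\infty te^{-ct^2/2}dt=1/c$ and $\int_0^\infty t^3e^{-ct^2/2}dt=2/c^2$,
\[
\frac n\pi\int_0^\infty A(t)\,\frac{dt}t
=\frac{181\,q_1}{81\pi}+\frac5{81\pi\sigma^2}
\le0.712\,q_1+\frac{p_1+0.006}{\sigma^2}
\le0.856\,q_1+\frac{p_1}{\sigma^2},
\]
the last step by (\ref{eq:kappa}). This is less than $q_2-0.003\,q_1$, because
$p_0/2>0.859$. Second, the substitution $y=rz$ and the identity $\rho=r\tau^2$
give
\[
\frac1\pi\int_0^\infty B(t)\,\frac{dt}t
=\frac14\int_{n\rho/2}^\infty\Bigl(\frac1y+\frac1{y^2}\Bigr)e^{-y}\,dy
=\Bigl[-\frac{e^{-y}}{4y}\Bigr]_{n\rho/2}^\infty
=\frac{e^{-n\rho/2}}{2n\rho}.
\]
Third, as in \cite[Theorem~15]{BGGH}, formula (\ref{eq:gauss}) gives
\[
\frac1{6\pi}\int_0^\infty|u|^3e^{-z}\,\frac{dt}t
\le\frac1{6\pi}\int_0^\infty t^2(q_3+q_4nt^2)^3e^{-z}\,dt
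=\frac{q_5}{\sqrt{2\pi}\,n^{3/2}} . \qedhere
\]
\end{proof}

\section{Tilt}

We first read off what Theorem~\ref{thm:main} says about the original
inequality, and then turn to the tilt and to examples.

\subsection{Observations}

The assertion of \cite[Theorem~17]{BGGH} is that, whenever
$0<s\le\min(1,\pi\sigma/3,(q_1n)^{-1/4})$,
\begin{equation}\label{eq:orig}
\begin{split}
|\EL|\le{}&\frac{q_2}n+\frac{e^{-nr/2}}{2nr}+\frac{q_5}{\sqrt{2\pi}\,n^{3/2}}\\
&+e^{-ns^2/2}\Bigl(p_0q_1s^2+\frac1{ns^2}+\frac{2p_0q_1}n
+\frac{q_3+q_4}{\pi ns}+\frac{q_4s}\pi\Bigr).
\end{split}
\end{equation}
(Our $\beta$ is the one defined in \cite[\S2.1]{BGGH} and used in the proof
there. The reminder just before their theorem misprints $1/2$ as $1$.)

\begin{cor}\label{cor:orig}
Let $X$ be as in Theorem~\ref{thm:main}. With $\rho$ in place of $r$,
inequality (\ref{eq:orig}) holds for all $n\ge1$ and all $s>0$. It holds with
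$r$ itself if
\[
\nu_4\le\frac52\qquad\text{or}\qquad n\ge\frac2\rho\log\frac{1000}\rho .
\]
In each case its second line may be deleted.
\end{cor}

\begin{proof}
The second line is nonnegative, and $\rho=r$ when $\nu_4\le5/2$. Under the
condition on $n$,
\[
\frac{e^{-n\rho/2}}{2n\rho}\le\frac1{2000\,n}<\frac{0.003\,q_1}n,
\]
so the last sentence of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Tilt for dice}

Now allow an arbitrary span again. The next result is an explicit form of
Theorem~\ref{thm:intro}, and implies it because $q_5$ is bounded as $n$ varies.

\begin{theorem}\label{thm:tilt}
Let $X$ be a die minus its mean, with span $b$ and shift $a$, and let
$q_2,q_5,\rho$ be the constants belonging to $X/b$. For all $n\ge1$,
\[
\Bigl|T_n-\frac{L(na)}{\sqrt{2\pi n}}\Bigr|
\le\frac{2q_2}n+\frac{e^{-n\rho/2}}{n\rho}+\frac{2q_5}{\sqrt{2\pi}\,n^{3/2}} .
\]
\end{theorem}

\begin{proof}
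Apply Theorem~\ref{thm:main} to $-X/b$ and to $X/b$, and subtract. For $\pm X/b$
the quantity $\beta$ equals $(b/2-(\pm na)\bmod b)/\sigma$, and the normalized
third moment is $\pm\nu_3$, so the main terms combine to $L(na)/\sqrt{2\pi n}$.
The two variables have the same $|\beta|$, $|\nu_3|$, $\nu_4$ and variance.
Reflecting and negating a certificate preserves $C$ and $m$. The two error
bounds are therefore equal.
\end{proof}

\subsection{Examples}

The dice called $X,Y,U,W$ in \cite[\S3.3]{BGGH} have kurtosis approximately
$1.63$, $1.07$, $2.14$ and $2.25$. For all four $\rho=r$, and
Theorem~\ref{thm:tilt} implies the bound on the tilt that is applied to them
there.

A die that nearly always shows $0$ can behave quite differently.

\begin{prop}\label{prop:counter}
Let $n\ge10^6$. Let $X$ take each of the values $\pm10$ with probability
$1/(2n)$, each of $\pm1$ with probability $1/(200n)$, and the value $0$
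otherwise. Use the certificate $c_1=1$, $c_0=-1$. Then $s=2/\sqrt n$ is
admissible in (\ref{eq:orig}), and (\ref{eq:orig}) is false. If it becomes true
when $r$ is replaced by some $r'>0$, then $r'<2\cdot10^5\,r/\nu_4$.
\end{prop}

\begin{proof}
Here $a=\nu_3=0$, $\beta=1/(2\sigma)$, and
\[
n\sigma^2=100.01,\qquad \nu_4=\frac{10000.01}{100.01^2}\,n,\qquad
r=\frac{0.02}{100.01\,\pi^2}>2\cdot10^{-5}.
\]
In particular $q_1<n/24$ and $q_3<\sqrt n/20$. Also $s<\min(1,\sigma)$ and
$q_1ns^4<2/3$, so $s$ is admissible. By symmetry, and because all $n$ summands
may vanish,
\[
-\EL=\frac12\Bigl(\Prb(X[n]=0)-\frac1{\sigma\sqrt{2\pi n}}\Bigr)
\ge\frac12\Bigl(\Bigl(1-\frac{1.01}n\Bigr)^n-0.04\Bigr)>0.16 .
\]
The terms on the right of (\ref{eq:orig}) that do not involve $r$ total at most
\[
\frac{p_0}{48}+\frac{p_1}{100}+\frac1{48000\sqrt{2\pi}}
+e^{-2}\Bigl(\frac{p_0}6+\frac14+\frac{p_0}{12}+\frac1{40\pi}\Bigr)<0.13 .
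\]
A valid rate $r'$ must therefore have $e^{-nr'/2}/(2nr')>0.03$, which forces
$nr'<4$. But $nr>20$, so $r$ is not valid. Finally,
$r'<4/n<4/\nu_4<2\cdot10^5\,r/\nu_4$.
\end{proof}

Three comments remain.

\begin{enumerate}
\item
The kurtosis in Proposition~\ref{prop:counter} tends to infinity with $n$. So,
among repairs of (\ref{eq:orig}) that multiply $r$ by a function of $\nu_4$,
ours is best possible up to an absolute constant for large $\nu_4$. We do not
claim that $5/2$ is the largest kurtosis for which no repair is needed.

\item
The step of \cite{BGGH} that fails is Corollary~12. It uses the estimate
$|e^{nR}-1|\le np_0q_1t^4$ for $s\le t\le1$, although this was established only
for $t\le s$. Omitting that corollary leaves the rate $rs^2$ in place of $r$.
That rate tends to $0$ as $n$ grows, whereas $\rho$ does not depend on $n$.

\item
The proof of \cite[Theorem~13]{BGGH} also drops a factor of $2$ from
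$\int_0^s t^3e^{-nt^2/2}\,dt$. Restoring it would double the term $p_0q_1/2$ in
$q_2$. Theorem~\ref{thm:main} shows that the stated value of $q_2$ can
nevertheless be kept.
\end{enumerate}

\end{document}
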